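# Completing the semi-graphoid axioms with auxiliary variables: universality and a near-optimal lower bound for discrete distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basis describes an independency model by listing some of its statements and leaving the others to the semi-graphoid axioms. These axioms miss many consequences that hold in more specific families of models. We ask whether this can be repaired by adding to every basis one fixed set of background statements, which may involve auxiliary variables. We show that such a background exists for every family of semi-graphoid models over $n$ variables. For graphoids $O(n)$ auxiliary variables suffice, and for regular Gaussian distributions $O(n^3)$. For discrete distributions with arbitrary finite value sets, the least number is $2^{n\pm O(\log n)}$, and the lower bound persists when the semi-graphoid axioms are replaced by any finite system of rule schemes. It follows from an unconditional result: a Boolean circuit which decides probabilistic implication over $n$ such variables, or which recognises their independency models, has size at least $2^{2^{n-O(\log n)}}$. A look-up table has size $2^{2^{n+O(\log n)}}$.

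**Keywords:** Conditional independence; Semi-graphoid axioms; Completeness; Auxiliary variables; Circuit complexity

## 1. Introduction

Reasoning with a joint probability distribution depends heavily on knowing its independencies. As there can be exponentially many of these, they are commonly specified by a small set of statements together with derivation rules. The standard rules are the semi-graphoid axioms [15]. Studený [20] showed how the closure of a set of statements under these axioms can be represented by its dominant elements. His algorithm for constructing such a basis was refined by Baioletti, Busanello and Vantaggi [1] and by Lopatatzidis and van der Gaag [10]. The latter authors close by proposing to study the representation of other families of models, such as graphoids and models with stable independencies [3].

The family of greatest interest consists of the models of discrete probability distributions. Pearl conjectured that the semi-graphoid axioms are complete for this family [15]. Studený [19] proved that no finite set of rules is, and Li [9] and Kühne and Yashfe [8] proved that probabilistic implication is undecidable. With bounded numbers of values the problem is decidable but co-NEXPTIME-hard [11]. These results do not determine what can be achieved for a *given* number $n$ of variables. The implication problem is then finite, and its solution might be compiled, once and for all, into a modest amount of extra knowledge. Undecidability does not exclude this, since undecidable problems can have very small circuits.

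In this paper, we determine how costly such a compilation is. The extra knowledge takes the form of a *background*: a fixed set of independency statements, over the given variables and some auxiliary ones, which is added to every basis. We obtain the following results.

- Every family of semi-graphoid models has a background with which the semi-graphoid axioms derive exactly the consequences that are valid in the family (Theorem 6). The existing algorithms for basis construction thus apply, in principle, to all families.
- Graphoids and stable models need $O(n)$ auxiliary variables, and regular Gaussian models need $O(n^3)$ (Section 4.4).
- For distributions with arbitrary finite value sets, deciding implication and recognising independency models both require circuits of size $2^{\Omega(2^n/n^{17})}$, even nondeterministic ones (Theorem 12).
- For these distributions, the least number of auxiliary variables lies between $\Omega(2^n/n^{17})$ and $O(n^22^n)$. The lower bound holds for every finite system of rule schemes (Theorem 13).

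To the best of our knowledge, no doubly exponential circuit lower bound was known for conditional independence. Our proof uses several established ideas. Encoding word problems by independencies goes back to Herrmann [6] and underlies [8,9], and the passage from machines to finite semigroups follows Gurevich [5]. Circuit lower bounds by reduction from a diagonally defined function are due to Stockmeyer and Meyer [18]. The main new step is to store a word of length $2^{n-O(\log n)}$ in independencies among only $n$ variables, for which we use the secret sharing scheme of Ito, Saito and Nishizeki [7].

Section 2 contains preliminaries, and Section 3 introduces backgrounds. In Section 4 we construct backgrounds for arbitrary families, and in Section 5 we prove the lower bounds. Section 6 concludes the paper.

## 2. Semi-graphoid independency models

We write unions of sets of variables by juxtaposition, and do not distinguish a variable from its singleton. Logarithms are to base 2.

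A *triplet* over a finite set $V$ is an expression $\langle A,B\mid C\rangle$ with $A,B,C\subseteq V$ pairwise disjoint and $A,B\neq\varnothing$. It *mentions* the variables of $ABC$, and those of $AB$ are *active* in it. Throughout, we identify a triplet with its transpose $\langle B,A\mid C\rangle$. Expressions with $A=\varnothing$ or $B=\varnothing$ are taken to hold in every model, and are dropped from lists of triplets. With these conventions, the semi-graphoid axioms combine into a single property.

**Definition 1.** A *semi-graphoid independency model*, or *model* for short, is a set $M$ of triplets over $V$ which satisfies the *chain rule*
$$\langle A,BD\mid C\rangle\in M\iff\langle A,B\mid C\rangle\in M\ \text{ and }\ \langle A,D\mid BC\rangle\in M .$$
We write $J\vdash\theta$ if $\theta$ belongs to every model that includes $J$. The *marginal* of $M$ on $W\subseteq V$ consists of the triplets of $M$ over $W$.

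A triplet $\langle A',B'\mid C'\rangle$ is *g-included* in $\langle A,B\mid C\rangle$ if, up to transposition, $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq ABC$ [1]. A triplet is *elementary* if it has just two active variables. We write $\mathrm{el}(J)$ for the set of elementary triplets that are g-included in a member of $J$. The following lemma is due to Matúš [12]; see also [16, Lemma 1].

**Lemma 1.** *The map $M\mapsto\mathrm{el}(M)$ is a bijection from the models over $V$ to the sets $F$ of elementary triplets over $V$ with the exchange property*
$$\langle x,y\mid L\rangle,\ \langle x,v\mid Ly\rangle\in F\iff\langle x,v\mid L\rangle,\ \langle x,y\mid Lv\rangle\in F \tag{1}$$
*for all distinct $x,y,v\in V$ and $L\subseteq V\setminus xyv$. Moreover, $\theta\in M$ if and only if $\mathrm{el}(\{\theta\})\subseteq M$.*

By symmetry, it suffices to verify (1) from left to right. We call $x$ the *axis* of the pair on the left, $\langle x,y\mid L\rangle$ its *lower* triplet, and $\langle x,v\mid Ly\rangle$ its *upper* triplet. Every variable mentioned by the lower triplet is mentioned by the upper one.

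## 3. Representing families of independency models

We fix a set $S$ of $n\geq3$ variables. The set $E$ of elementary triplets over $S$ has $n(n-1)2^{n-3}$ elements. In Section 3.1 we define backgrounds, and in Section 3.2 we describe a more liberal formalism with which they will be compared.

### 3.1. Backgrounds

A *family* is a non-empty set $\mathcal C$ of models over $S$. For a set $J$ of triplets over $S$, let $\mathrm{cl}_{\mathcal C}(J)$ consist of the triplets that belong to every $M\in\mathcal C$ with $J\subseteq M$. This set is a model, and by Lemma 1 it equals $\mathrm{cl}_{\mathcal C}(\mathrm{el}(J))$.

The family $\mathcal P_n$ consists of the sets of conditional independencies of joint distributions over $S$ in which each variable takes finitely many values. No bound is put on the numbers of values. Thus, $\theta\in\mathrm{cl}_{\mathcal P_n}(J)$ means that $J$ implies $\theta$ probabilistically.

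**Definition 2.** A *background* for $\mathcal C$ is a set $\Gamma$ of triplets over $S\cup T$, with $T$ a finite set of *auxiliary variables* disjoint from $S$, such that
$$J\cup\Gamma\vdash\theta\iff\theta\in\mathrm{cl}_{\mathcal C}(J)$$
for all triplet sets $J$ and triplets $\theta$ over $S$. The least possible size of $T$ is denoted by $\mathrm{aux}(\mathcal C)$.

The auxiliary variables are a formal device, and need not have a probabilistic interpretation.

With a background, the algorithms of [1,10,20] can be used for $\mathcal C$. Suppose that the g-maximal triplets of the semi-graphoid closure of $J\cup\Gamma$ have been computed. For each such triplet $\langle A,B\mid C\rangle$ with $C\subseteq S$, we keep $\langle A\cap S,B\cap S\mid C\rangle$. By the definition of g-inclusion, the triplets that are kept g-include exactly the members of $\mathrm{cl}_{\mathcal C}(J)$.

### 3.2. Horn programs

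A more liberal way of describing a family is to allow arbitrary intermediate statements and arbitrary rules.

**Definition 3.** A *Horn program* has a finite set of *atoms*, which includes $E$, and a set of rules. Each rule has at most two atoms as premises and one atom as its conclusion. The program *defines* $\mathcal C$ if, for every $F\subseteq E$, the members of $E$ derivable from $F$ are exactly those in $\mathrm{cl}_{\mathcal C}(F)$. The least number of rules of such a program is denoted by $h(\mathcal C)$.

A rule with $p>2$ premises can be replaced by $p-1$ rules with two premises, using new atoms. Every family is defined by some program, as the next lemma shows.

**Lemma 2.** *For every family $\mathcal C$, we have $h(\mathcal C)\leq2\,|\mathcal C|\,|E|$.*

**Proof.** We introduce an atom $r_M$ for each $M\in\mathcal C$, with a rule $\sigma\to r_M$ for each $\sigma\in E\setminus M$. For each $\tau\in E$ we add a rule which concludes $\tau$ from all atoms $r_M$ with $\tau\notin M$, and split it into at most $|\mathcal C|$ rules.

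By induction on derivations from $F$, each derived triplet lies in $\mathrm{cl}_{\mathcal C}(F)$, and $r_M$ is derived only if $F\not\subseteq M$. Conversely, if $\tau\in\mathrm{cl}_{\mathcal C}(F)$, then $F\not\subseteq M$ for every $M\in\mathcal C$ with $\tau\notin M$, and so $\tau$ is derived. □

## 4. Constructing a background

We now show that the semi-graphoid axioms can execute any Horn program that defines a family. The difficulty is to prevent the background from interacting in unintended ways with the unknown starting set. Sections 4.1 and 4.2 provide the tools for this purpose.

### 4.1. Combining and recoding models

Our first lemma combines models which agree on their shared variables.

**Lemma 3.** *Let $N_1,\dots,N_r$ be models over $V_1,\dots,V_r$, such that any two models $N_p,N_q$ have the same marginal on $V_p\cap V_q$. Then there is a model over $V_1\cup\dots\cup V_r$ whose marginal on each $V_p$ is $N_p$.*

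**Proof.** Let $F=\bigcup_p\mathrm{el}(N_p)$. By the assumption, every member of $F$ over $V_p$ lies in $N_p$. If the upper triplet of a pair from $F$ lies in $N_p$, then so does the lower one, and (1) can be applied within $N_p$. Hence $F$ has the exchange property. □

Our second lemma replaces one group of variables by another. It is related to the factors and expansions of Matúš [13].

**Lemma 4.** *Let $X$ and $Y$ be disjoint from $R$, and let $N$ be a model over $RY$. Let $f:2^X\to2^Y$ be monotone with $f(\varnothing)=\varnothing$, and put $L^*=(L\cap R)\cup f(L\cap X)$ for $L\subseteq RX$. Then there is a model $N^f$ over $RX$, each of whose elementary triplets has an active variable in $R$, such that*
$$\langle A,B\mid C\rangle\in N^f\iff\langle A,(BC)^*\setminus C^*\mid C^*\rangle\in N \tag{2}$$
*whenever $A\subseteq R$. In particular, $N^f$ and $N$ have the same marginal on $R$.*

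**Proof.** Let $F$ consist of the triplets $\langle x,v\mid L\rangle$ with $x\in R$ and $\langle x,(Lv)^*\setminus L^*\mid L^*\rangle\in N$. When $v\in R$ as well, this condition is symmetric in $x$ and $v$. We verify (1) by distinguishing three cases:

- if $x\in R$, both sides are equivalent to $\langle x,(Lyv)^*\setminus L^*\mid L^*\rangle\in N$;
- if $x\in X$ and $y,v\in R$, both sides are equivalent to $\langle yv,(Lx)^*\setminus L^*\mid L^*\rangle\in N$;
- if $x$ and at least one of $y,v$ are in $X$, both sides are false.

Let $N^f$ be the model determined by $F$. For (2), we write $A=a_1\dots a_r$, $B=b_1\dots b_s$ and $C_q=Cb_1\dots b_q$. By the chain rule, the left side of (2) holds if and only if all triplets $\langle a_p,b_q\mid C_{q-1}a_1\dots a_{p-1}\rangle$ are in $F$. This means that all triplets $\langle a_p,C_q^*\setminus C_{q-1}^*\mid C_{q-1}^*a_1\dots a_{p-1}\rangle$ are in $N$. By the chain rule in $N$, this is equivalent to the right side. □

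### 4.2. Connecting a triplet to a pair of auxiliary variables

We next copy the truth value of an elementary triplet to a statement about two new variables, without constraining the original model.

**Definition 4.** Let $\sigma=\langle i,j\mid K\rangle$ be an elementary triplet over $V$, and let $k,a,b$ be distinct variables outside $V$. The *connector* from $\sigma$ to $(a,b)$, with inner variable $k$, consists of the triplets
$$\langle i,k\mid K\rangle,\quad\langle i,k\mid Kj\rangle,\quad\langle i,K\mid k\rangle,\quad\langle i,K\mid kj\rangle, \tag{3}$$
$$\langle j,a\mid ki\rangle,\quad\langle j,i\mid ka\rangle,\quad\langle a,b\mid kj\rangle,\quad\langle a,j\mid kb\rangle,\quad\langle b,k\mid\varnothing\rangle,\quad\langle b,k\mid a\rangle. \tag{4}$$

**Lemma 5.** *The connector has the following properties:*

*(a) a model which includes the connector contains $\sigma$ if and only if it contains $\langle a,b\mid\varnothing\rangle$;*

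*(b) every model $M$ over $V$ is the marginal of a model over $Vkab$ which includes the connector.*

**Proof.** For (a), we expand $\langle i,jk\mid K\rangle$ and $\langle i,jK\mid k\rangle$ by the chain rule in both orders. Given (3), this shows that $\sigma$, $\langle i,j\mid Kk\rangle$ and $\langle i,j\mid k\rangle$ are equivalent. Given (4), three applications of (1), with axes $j$, $a$ and $b$, show that the triplets
$$\langle i,j\mid k\rangle,\quad\langle a,j\mid k\rangle,\quad\langle a,b\mid k\rangle,\quad\langle a,b\mid\varnothing\rangle \tag{5}$$
are equivalent.

For (b), we apply Lemma 4 to $M$ with $R=\{i\}$, $Y=V\setminus i$ and $X=Yk$. We take $f(L)=L$ if $k\notin L$, and $f(L)=(L\setminus k)\cup K$ otherwise. By (2), the model $M^f$ contains the triplets (3), and it contains $\langle i,j\mid k\rangle$ if and only if $\sigma\in M$. The variable $i$ is active in all its elementary triplets. Those which do not mention $k$ are precisely the elementary triplets of $M$ in which $i$ is active.

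We claim that $F_1=\mathrm{el}(M)\cup\mathrm{el}(M^f)$ has the exchange property. A pair with axis $i$ lies in $M^f$, and a pair which does not mention $k$ lies in $M$. In any other pair, the upper triplet $\langle x,v\mid Ly\rangle$ mentions $k$ and has $x\neq i$, so that $v=i$. The lower triplet then mentions $k$ without having $i$ active, which is impossible. This proves the claim.

We obtain $F_2$ from $F_1$ by adding the triplets (4) and, if $\sigma\in M$, the last three triplets of (5). Thus $F_2$ contains either all or none of the triplets (5). Every added triplet mentions $a$ or $b$, so a pair whose upper triplet is in $F_1$ lies entirely in $F_1$.

It remains to consider pairs whose upper triplet was added. No member of $F_2$ has $\{j,k\}$, $\{a,k\}$, $\{a,i\}$ or $\{b,j\}$ as its set of active variables, and neither $\langle i,k\mid a\rangle$ nor $\langle b,k\mid j\rangle$ is in $F_2$. This leaves only the following possibilities.

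| Upper triplet | Lower triplet |
|---|---|
| $\langle j,a\mid ki\rangle$ | $\langle j,i\mid k\rangle$ |
| $\langle j,i\mid ka\rangle$ | $\langle j,a\mid k\rangle$ |
| $\langle a,b\mid kj\rangle$ | $\langle a,j\mid k\rangle$ |
| $\langle a,j\mid kb\rangle$ | $\langle a,b\mid k\rangle$ |
| $\langle b,a\mid k\rangle$ | $\langle b,k\mid\varnothing\rangle$ |
| $\langle b,k\mid a\rangle$ | $\langle b,a\mid\varnothing\rangle$ |
| $\langle a,j\mid k\rangle$ | none |

Each listed pair contains a triplet from (5), and its consequences under (1) are among (4) and (5). Hence $F_2$ has the exchange property. Its members over $V$ are those of $\mathrm{el}(M)$, as required. □

### 4.3. The background for a Horn program

Connectors allow us to attach each rule of a program to its own instance of the exchange property. Recoding then reduces the number of auxiliary variables logarithmically.

**Theorem 6.** *Let $\mathcal C$ be a family of models over $n\geq3$ variables, and let $m=|E|+3h(\mathcal C)$. Then $\mathcal C$ has a background with at most $12\lceil\log m\rceil$ auxiliary variables and at most $10m$ triplets. Conversely, if $\mathcal C$ has a background with $t$ auxiliary variables, then $h(\mathcal C)\leq(n+t)^32^{n+t}$. Consequently,*
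$$n+\mathrm{aux}(\mathcal C)=\Theta\big(n+\log h(\mathcal C)\big)\qquad\text{and}\qquad\mathrm{aux}(\mathcal C)=O\big(n+\log|\mathcal C|\big),$$
*with absolute constants.*

**Proof.** We take a smallest program defining $\mathcal C$. We may assume that the atoms within each rule are distinct, and that every atom outside $E$ occurs in a rule.

*Construction.* For each atom $\alpha$ we introduce variables $a_\alpha,b_\alpha$. For each rule $r$ we introduce variables $x_r,y_r,v_r$, and consider the triplets
$$\pi_r=\langle x_r,y_r\mid\varnothing\rangle,\quad\pi'_r=\langle x_r,v_r\mid y_r\rangle,\quad\tau_r=\langle x_r,v_r\mid\varnothing\rangle,\quad\tau'_r=\langle x_r,y_r\mid v_r\rangle .$$
The set $\Gamma_0$ consists of the following connectors, each with its own inner variable:

- for each $\sigma\in E$, a connector from $\sigma$ to $(a_\sigma,b_\sigma)$;
- for each rule $r$ with premises $\alpha,\alpha'$ and conclusion $\gamma$, connectors from $\pi_r$ to $(a_\alpha,b_\alpha)$, from $\pi'_r$ to $(a_{\alpha'},b_{\alpha'})$, and from $\tau_r$ to $(a_\gamma,b_\gamma)$.

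If a premise of $r$ is absent, we put the corresponding triplet $\pi_r$ or $\pi'_r$ itself in $\Gamma_0$, instead of its connector. We then have $|\Gamma_0|\leq10m$.

*All consequences are derived.* Let $N$ be a model which includes $J\cup\Gamma_0$, and let $H$ be the set of atoms $\alpha$ with $\langle a_\alpha,b_\alpha\mid\varnothing\rangle\in N$. By Lemma 5(a) and (1), the set $H$ is closed under the program, and $H\cap E=N\cap E\supseteq\mathrm{el}(J)$. So $N$ contains all elementary triplets of $\mathrm{cl}_{\mathcal C}(J)$, and therefore all its triplets.

*Nothing else is derived.* Let $M=\mathrm{cl}_{\mathcal C}(J)$, and now let $H$ be the set of atoms derivable from $\mathrm{el}(J)$, so that $H\cap E=\mathrm{el}(M)$. For each rule $r$ we define a set $G_r$ of elementary triplets over $x_ry_rv_r$:

- it contains $\pi_r$ if the first premise is absent or in $H$, and likewise $\pi'_r$ for the second premise;
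- it contains $\tau_r$ if the conclusion is in $H$;
- it contains $\tau'_r$ if it contains both $\pi_r$ and $\pi'_r$.

Since $H$ is closed under $r$, the set $G_r$ satisfies (1), and so determines a model.

Each connector starts from a triplet over the variables of a *host* model, which is $M$ or the model of some $G_r$. For each connector separately, we extend its host by Lemma 5(b). If the connector ends in $(a_\alpha,b_\alpha)$, then by Lemma 5(a) the extension contains $\langle a_\alpha,b_\alpha\mid\varnothing\rangle$ if and only if $\alpha\in H$. Two different extensions share the variables of a common host, or a pair $a_\alpha b_\alpha$, or nothing. In each case they agree on what they share. Lemma 3 thus gives a model which includes $J\cup\Gamma_0$ and has marginal $M$ on $S$. We conclude that $\Gamma_0$ is a background.

*Reducing the number of variables.* The auxiliary variables are of six kinds: the $a$'s, $b$'s, $x$'s, $y$'s, $v$'s and the inner variables. There are at most $m$ of each kind, and each triplet of $\Gamma_0$ mentions at most one of each kind.

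Let $Y$ be the variables of one kind, and let $R$ be all other variables. We take a new set $X$ of $\lceil\log m\rceil$ pairs of variables. To the variables $y\in Y$ we assign distinct sets $K_y\subseteq X$, each containing one variable from every pair. For a background triplet $\theta$, let $\theta'$ result from replacing any $y\in Y$ by $K_y$. Consider the monotone maps
$$f(L)=\{y\in Y: K_y\subseteq L\}\quad(L\subseteq X),\qquad g(L)=\bigcup_{y\in L}K_y\quad(L\subseteq Y).$$
We have $f(K_y)=\{y\}$ and $g(\{y\})=K_y$, and one of the first two components of $\theta$ lies within $R$. By (2), therefore, $\theta\in N$ implies $\theta'\in N^f$ for any model $N$ over $RY$. Likewise, $\theta'\in N'$ implies $\theta\in(N')^g$ for any model $N'$ over $RX$. The models which include the old and the new triplet set thus have the same marginals on $S$, and the new set is again a background. Treating the six kinds in turn leaves $12\lceil\log m\rceil$ auxiliary variables.

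*The converse.* Given a background $\Gamma$ over $S\cup T$, we take the elementary triplets over $S\cup T$ as atoms. The rules are the instances of (1), and a rule without premises for each member of $\mathrm{el}(\Gamma)$. By Lemma 1 this program defines $\mathcal C$, and it has at most $(n+t)^32^{n+t}$ rules.

The two final estimates follow from these bounds, from $\log|E|=O(n)$ and from Lemma 2. □

### 4.4. Examples

We apply the theorem to three kinds of family. The bounds concern the number of auxiliary variables; the backgrounds may contain exponentially many triplets.

**Example 1.** A *rule scheme* has a fixed number of set parameters and a fixed number of premises. Each admissible choice of sets of variables for the parameters determines the premises and the conclusion, all of which are triplets. Over $n$ variables, a finite system of schemes has $2^{O(n)}$ instances. Taking all triplets as atoms, we find that the family of models which are closed under such a system has $h=2^{O(n)}$, and hence $\mathrm{aux}=O(n)$. This covers graphoids, compositional graphoids, and the stable models of [3].

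**Example 2.** There are $2^{O(n^2)}$ directed acyclic graphs on $S$. The family of their d-separation models therefore has $\mathrm{aux}=O(n^2)$.

**Example 3.** In a regular Gaussian distribution, $\langle i,j\mid K\rangle$ holds if and only if the minor of the covariance matrix with rows $iK$ and columns $jK$ vanishes. By [17], a sequence of $p$ polynomials of degree at most $d$ in $q$ unknowns has at most $\binom{pd+q}{q}$ zero patterns. Taking $p=|E|$, $d=n$ and $q=n(n+1)/2$ gives the known bound of $2^{O(n^3)}$ on the number of Gaussian models (cf. [2]). This family therefore has $\mathrm{aux}=O(n^3)$.

## 5. The cost of completeness for discrete distributions

For $\mathcal P_n$, Theorem 6 and the trivial bound $|\mathcal P_n|\leq2^{|E|}$ give a background with $O(n^22^n)$ auxiliary variables. We show that this is optimal up to a polynomial factor in $n$. Section 5.1 expresses a hard Boolean function as a word problem, Section 5.2 encodes the rewriting rules in a fixed number of variables, and Section 5.3 encodes the word. The bounds follow in Section 5.4.

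### 5.1. A hard word problem

We consider circuits with constants, negations, and binary conjunctions and disjunctions. The *size* of a circuit is its number of nodes. A *nondeterministic* circuit has additional guess inputs, and accepts an input if some guess makes it output 1. Ordinary circuits are a special case.

There are $2^{O(s\log s)}$ nondeterministic circuits of size at most $s$, and $2^{2^\ell}$ Boolean functions of $\ell$ bits. For every sufficiently large $\ell$, some function of $\ell$ bits is therefore such that neither it nor its negation has a nondeterministic circuit of size at most $2^{\ell/2}$. Let $\beta_\ell$ be the first such function in the lexicographic order of truth tables, or the zero function if there is none. By exhaustive search, the function $\beta(\xi)=\beta_{|\xi|}(\xi)$ on bit strings is computable.

We fix a deterministic Turing machine for $\beta$, with a single tape that is infinite to the right. It starts in state $q_0$ and does not move off the left end of the tape. It halts in state $q_+$ if $\beta(\xi)=1$ and in state $q_-$ otherwise.

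Let $\Sigma$ consist of the states, the tape symbols and an end marker $\#$. A *configuration* is a word $uqv\#$, with $q$ a state and $u,v$ words of tape symbols. The machine is described by the following rewriting rules:

- $qa\to bq'$, if in state $q$ it replaces $a$ by $b$, enters $q'$ and moves right;
- $cqa\to q'cb$ for each tape symbol $c$, if it does the same but moves left;
- $q\#\to q\,\square\,\#$ for each non-halting state $q$, where $\square$ is the blank.

We write $u\sim v$ if the words $u,v\in\Sigma^*$ can be transformed into each other by applying these rules to subwords, in either direction. The empty word is $\varepsilon$, and $w_\xi=q_0\xi\#$.

**Lemma 7.** *If $\beta(\xi)=1$, then $w_\xi$ is equivalent to a word containing $q_+$. If $\beta(\xi)=0$, then there are a finite vector space $U$ over $\mathbb F_2$ and linear maps $\Phi_u:U\to U$ for $u\in\Sigma^*$, written on the right, such that*
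$$\Phi_u\Phi_v=\Phi_w\ \text{ whenever }uv\sim w,\qquad\Phi_{q_+}=0,\qquad\Phi_{w_\xi}\neq0 .$$

**Proof.** The first statement follows by running the machine. For the second, let $w^\circ$ be the halting configuration reached from $w_\xi$, which has state $q_-$.

Applying a rule in either direction turns a configuration into a configuration. At most one forward step applies to a configuration, and none applies to $w^\circ$. The set of configurations from which forward steps lead to $w^\circ$ is therefore closed under steps in both directions, and so is the equivalence class of $w_\xi$. Since no forward step shortens a word, this class is finite. None of its words contains the halting state $q_+$.

Let $\mathcal B$ be the set of classes $[z]$ of words $z$ for which $zv\sim w_\xi$ for some $v$. Each such $z$ is a prefix of a word in the class of $w_\xi$, so $\mathcal B$ is finite. Let $U$ have basis $\mathcal B$. We put $[z]\Phi_u=[zu]$ if $[zu]\in\mathcal B$, and $[z]\Phi_u=0$ otherwise. The map $\Phi_u$ depends only on the class of $u$. Since $[zu]\notin\mathcal B$ implies $[zuv]\notin\mathcal B$, we have $\Phi_u\Phi_v=\Phi_{uv}$. Finally, $[zq_+]$ is never in $\mathcal B$, while $[\varepsilon]\Phi_{w_\xi}=[w_\xi]\neq0$. □

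### 5.2. Encoding the rewriting rules

We call a word *short* if it has length at most three. The following variables and triplets depend on the machine, but not on its input. The configuration is of the Dowling type that is also used in [8].

**Definition 5.** The *core* $R$ consists of variables $e_1,e_2,e_3$, and a variable $g^u_{ij}$ for all distinct $i,j\in\{1,2,3\}$ and all short words $u$. The *core triplets* are:

R1: $\langle e_i,\ g^u_{ij}\,g^v_{jk}\,g^w_{ik}\mid\varnothing\rangle$, for distinct $i,j,k$ and short words $u,v,w$ with $uv\sim w$;

R2: $\langle e_j,\ R\setminus\{e_i,e_j,g^u_{ij}\}\mid e_i\,g^u_{ij}\rangle$, for distinct $i,j$ and short words $u$;

R3: $\langle e_1,e_2\mid g^{q_+}_{12}\rangle$.

Consider a finite-valued distribution which satisfies these triplets. We fix one joint value of the core that has positive probability, and let $\gamma^u_{ij}$ be the value it gives to $g^u_{ij}$. By R1 with $v=\varepsilon$ and $w=u$, the variables $e_i$ and $g^u_{ij}$ are independent. Hence
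$$P^u_{ij}(s,s')=\Pr(e_j=s'\mid e_i=s,\ g^u_{ij}=\gamma^u_{ij})$$
defines a stochastic matrix, with rows and columns indexed by the supports of $e_i$ and $e_j$. For short words $u$ we put $\rho(u)=P^u_{12}P^\varepsilon_{21}$. The next lemma shows that these matrices follow the computation of the machine.

**Lemma 8.** *Let $w_\xi=c_1\dots c_r$ with $c_1,\dots,c_r\in\Sigma$. If $\beta(\xi)=1$, then all rows of $\rho(c_1)\cdots\rho(c_r)$ are equal.*

**Proof.** We first show that
$$P^u_{ij}P^v_{jk}=P^w_{ik} \tag{6}$$
for distinct $i,j,k$ and short words with $uv\sim w$. Let $W$ be the event that $g^u_{ij}$, $g^v_{jk}$ and $g^w_{ik}$ take their fixed values. It has positive probability, and by R1 so has $W\cap\{e_i=s\}$ for every $s$ in the support of $e_i$. Three instances of R2 give
$$\Pr(e_j=s'\mid e_i=s,W)=P^u_{ij}(s,s'),\qquad\Pr(e_k=s''\mid e_i=s,W)=P^w_{ik}(s,s''),$$
and, whenever the first of these probabilities is positive,
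$$\Pr(e_k=s''\mid e_j=s',e_i=s,W)=P^v_{jk}(s',s'').$$
Summing over $s'$ yields (6).

For short words with $uv\sim w$, four applications of (6) give
$$P^u_{12}P^\varepsilon_{21}P^v_{12}=P^u_{12}P^\varepsilon_{21}P^\varepsilon_{13}P^v_{32}=P^u_{12}P^\varepsilon_{23}P^v_{32}=P^u_{13}P^v_{32}=P^w_{12},$$
and hence $\rho(u)\rho(v)=\rho(w)$. For a non-empty short word $u$, it follows that $\rho(u)$ is the product of the matrices of its letters. For a rewriting rule $u\to w$, both sides are short and non-empty, and $\rho(u)=\rho(u)\rho(\varepsilon)=\rho(w)$. The product of the matrices of the letters of a word is thus invariant under rewriting.

By Lemma 7, the product in the statement equals a product of stochastic matrices with a factor $P^{q_+}_{12}$. By R3, this factor has equal rows. Multiplication by a stochastic matrix on either side preserves this property. □

### 5.3. Encoding a long word in few variables

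A direct encoding of a word would use a new variable for each position. We use a *set* of variables for each position instead. The sets overlap heavily, but they satisfy the following separation condition.

**Lemma 9.** *Let $m\geq2$ and $1\leq p<\binom m{\lfloor m/2\rfloor}$. A set $X$ of $m+16\lceil\log m\rceil$ variables has non-empty subsets $K_0,\dots,K_p$ such that*

*(a) $K_s\subseteq K_t$ only if $s=t$;*

*(b) $K_s\subseteq K_{t-1}\cup K_t$ only if $s\in\{t-1,t\}$.*

**Proof.** We first choose a cover-free family [4]. Let $Z_0,\dots,Z_{m-1}$ be independent, uniformly random subsets of a set of $b=16\lceil\log m\rceil$ variables. For distinct $c,c',c''$, the inclusion $Z_c\subseteq Z_{c'}\cup Z_{c''}$ has probability $(7/8)^b$. This is less than $m^{-3}$, because $(7/8)^{16}<1/8$. We can therefore fix the sets so that no such inclusion holds.

We number the other variables $1,\dots,m$. The revolving door order [14] lists their subsets of size $\lfloor m/2\rfloor$, without repetition, as $L_0,L_1,\dots$ in such a way that consecutive sets differ by exchanging one element. Let $c(t)$ be the sum of the elements of $L_t$ modulo $m$, and let $K_t=L_t\cup Z_{c(t)}$.

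Property (a) holds because the $L_t$ are distinct and of equal size. Suppose that (b) fails for some $s\notin\{t-1,t\}$. Then $L_s$, $L_{t-1}$ and $L_t$ each arise from $L_{t-1}\cup L_t$ by omitting one element, and the three omitted elements differ. So $c(s),c(t-1),c(t)$ are distinct, and $Z_{c(s)}\subseteq Z_{c(t-1)}\cup Z_{c(t)}$ contradicts our choice. □

Let $\xi$ have length $\ell$. We write $w_\xi=c_1\dots c_{\ell+2}$, put $p=2\ell+4$, and take sets $K_0,\dots,K_p\subseteq X$ as in Lemma 9, with $X$ disjoint from $R$. The word is read while moving back and forth between $e_1$ and $e_2$. More precisely, we define
$$e(t)=e_2,\quad u_t=c_{(t+1)/2},\quad g(t)=g^{u_t}_{12}\qquad\text{for odd }t,$$
$$e(t)=e_1,\quad u_t=\varepsilon,\quad g(t)=g^{\varepsilon}_{21}\qquad\text{for even }t .$$
Then $u_1\dots u_p=w_\xi$.

**Definition 6.** The set $J_\xi$ consists of the core triplets and the following triplets over $RX$:

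W1: $\langle K_t,\ R\setminus e(t)\mid e(t)\rangle$, for $t=0,\dots,p$;

W2: $\langle e(t-1),\ K_{t-1}\setminus K_t\mid K_t\,g(t)\rangle$, for $t=1,\dots,p$.

The *target* is the triplet $\theta^\circ=\langle e_1,K_0\mid\varnothing\rangle$.

The next two lemmas show that $J_\xi$ implies the target exactly when $\beta(\xi)=1$.

**Lemma 10.** *If $\beta(\xi)=1$, then every finite-valued distribution which satisfies $J_\xi$ satisfies $\theta^\circ$.*

**Proof.** We fix a value of the core as in Section 5.2. Let $\gamma(t)$ be the fixed value of $g(t)$, and let $P_t$ be the matrix belonging to $g(t)$. Let $Q_t$ be the stochastic matrix of the conditional distribution of $K_t$ given $e(t)$.

For $1\leq t\leq p$, we condition on the event $\{e(t-1)=s,\ g(t)=\gamma(t)\}$ and make three observations.

- By W1 for $t-1$, the distribution of $K_{t-1}$ is row $s$ of $Q_{t-1}$.
- By W1 for $t$, the distribution of $K_t$ is row $s$ of $P_tQ_t$.
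- By W2, the distribution of $K_{t-1}$ given a value of $K_t$ does not depend on $s$. It is described by a stochastic matrix $D_t$, with arbitrary rows for values of $K_t$ that are impossible given $g(t)=\gamma(t)$.

It follows that $Q_{t-1}=P_tQ_tD_t$, and hence that
$$Q_0=(P_1\cdots P_p)\,Q_p\,D_p\cdots D_1 .$$
The matrix $P_1\cdots P_p=\rho(c_1)\cdots\rho(c_{\ell+2})$ has equal rows by Lemma 8. Then so has $Q_0$, which means that $e_1$ and $K_0$ are independent. □

**Lemma 11.** *If $\beta(\xi)=0$, then some finite-valued distribution satisfies $J_\xi$ but not $\theta^\circ$.*

**Proof.** We take $U$ and the maps $\Phi_u$ from Lemma 7. Let $e_1,e_2,e_3$ be independent and uniformly distributed on $U$, and let
$$g^u_{ij}=e_j-e_i\Phi_u .$$
The triple $(e_i,g^u_{ij},g^v_{jk})$ is an invertible linear image of $(e_i,e_j,e_k)$, so its members are independent. If $uv\sim w$, then $g^w_{ik}=g^v_{jk}+g^u_{ij}\Phi_v$, which gives R1. The triplets R2 hold because $e_j$ is a function of $e_i$ and $g^u_{ij}$. The triplet R3 holds because $g^{q_+}_{12}=e_2$.

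For $t=0,\dots,p$ we define the random vector
$$\eta_t=e(t)\,\Phi_{u_{t+1}\dots u_p}.$$
Since $e(t-1)\Phi_{u_t}=e(t)-g(t)$ for $t\geq1$, we have
$$\eta_{t-1}=\eta_t-g(t)\,\Phi_{u_{t+1}\dots u_p}. \tag{7}$$

We now share $\eta_t$ among the variables of $K_t$. Given the core, and independently for different $t$, we draw a tuple $(z_{t,x})_{x\in K_t}$ uniformly from the tuples of vectors in $U$ with sum $\eta_t$. The value of a variable $x\in X$ is the list of all its shares $z_{t,x}$.

Given the core, any proper subset of the shares of $\eta_t$ is uniformly distributed. For $K\subseteq X$, let $I(K)=\{t:K_t\subseteq K\}$. The conditional probability of a value $z$ of $K$ given the core thus equals a positive constant if, for every $t\in I(K)$, the shares of $\eta_t$ listed in $z$ add up to $\eta_t$. Otherwise it is zero. This has two consequences:

1. the distribution of $K$ given the core depends only on the vectors $\eta_t$ with $t\in I(K)$;
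2. these vectors are functions of $K$, and conditioning on $K$ has the same effect on the core as conditioning on them.

By Lemma 9(a), we have $I(K_t)=\{t\}$. As $\eta_t$ is a function of $e(t)$, the first consequence gives W1.

By Lemma 9(b), we have $I(K_{t-1}\cup K_t)=\{t-1,t\}$. By the second consequence, the distribution of $e(t-1)$ given $K_{t-1}\cup K_t$ and $g(t)$ is its distribution given $\eta_{t-1}$, $\eta_t$ and $g(t)$. By (7), it depends only on $\eta_t$ and $g(t)$, and therefore only on $K_t$ and $g(t)$. This gives W2.

Finally, $\eta_0=e_1\Phi_{w_\xi}$ is not constant, and it is a function both of $e_1$ and of $K_0$. Hence $e_1$ and $K_0$ are dependent. □

### 5.4. The lower bounds

We present a set $F\subseteq E$ to a circuit as a table of $|E|$ bits. Any property of such tables has a circuit of size $2^{O(n^22^n)}$, by look-up. The following theorem shows that for probabilistic independence, the exponent can be reduced by at most a polynomial factor in $n$.

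**Theorem 12.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and a suitable triplet $\theta^\circ$ over $S$, each of the following properties of a set $F\subseteq E$ requires nondeterministic circuits of size at least $2^{c\,2^n/n^{17}}$:*

*(a) every finite-valued distribution which satisfies $F$ satisfies $\theta^\circ$;*

*(b) $F$ is the set of all elementary independencies of some finite-valued distribution.*

**Proof.** The size of the core is a constant. We put
$$m=n-|R|-16\lceil\log n\rceil,$$
and let $\ell$ be the largest integer with $2\ell+4<\binom m{\lfloor m/2\rfloor}$. Since this binomial coefficient is at least $2^m/(m+1)$, we have $\ell=\Omega(2^n/n^{17})$. Also, $\ell\leq2^n$.

We identify $R$ and $X$ with disjoint subsets of $S$, and use the same sets $K_t$ for all $\xi\in\{0,1\}^\ell$. In Lemma 11, any unused variables of $S$ are taken to be constant. Lemmas 10 and 11 then give
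$$\beta_\ell(\xi)=1\iff\theta^\circ\in\mathrm{cl}_{\mathcal P_n}\big(\mathrm{el}(J_\xi)\big).$$
Each triplet listed in Definition 6 depends on at most one bit of $\xi$. Each entry of the table of $\mathrm{el}(J_\xi)$ is therefore a constant or a disjunction of bits of $\xi$ and their negations. The whole table is computed by a circuit of size $O(\ell|E|)$.

Suppose that (a) has a nondeterministic circuit of size $s$. Composing the two circuits gives a nondeterministic circuit of size $s+O(\ell|E|)$ for $\beta_\ell$.

Suppose that (b) has a nondeterministic circuit of size $s$. We then guess a table $F$ and verify that it has property (b), that it includes $\mathrm{el}(J_\xi)$, and that it does not include $\mathrm{el}(\{\theta^\circ\})$. By Lemma 1, this gives a nondeterministic circuit of size $s+O(\ell|E|)$ for the negation of $\beta_\ell$.

In both cases, the choice of $\beta_\ell$ implies that $s+O(\ell|E|)>2^{\ell/2}$. Since $\ell|E|=2^{O(n)}$, the stated bound follows. □

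The theorem uses no complexity assumption, and the circuits need not be computable from $n$. Since guesses are allowed, part (a) also applies to the verifier of any sound and complete proof system designed for $n$ variables. We now return to backgrounds.

**Theorem 13.** *For the family $\mathcal P_n$ of models of finite-valued distributions over $n$ variables,*
$$\mathrm{aux}(\mathcal P_n)=\Omega(2^n/n^{17})\qquad\text{and}\qquad\mathrm{aux}(\mathcal P_n)=O(n^22^n).$$
*The lower bound remains valid, with a constant depending on the system, if the semi-graphoid axioms in Definition 2 are replaced by any fixed finite system of rule schemes.*

**Proof.** The upper bound follows from Theorem 6 and $|\mathcal P_n|\leq2^{|E|}$.

For the lower bound, consider a program with $h$ rules which defines $\mathcal P_n$. At most $h$ atoms can be newly derived, so all derivable atoms are found in $h$ rounds of applying all rules. Each round takes at most two gates per rule. A final conjunction over $\mathrm{el}(\{\theta^\circ\})$ then decides property (a) of Theorem 12, by a circuit of size $O(h^2+|E|)$. We conclude that
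$$\log h(\mathcal P_n)=\Omega(2^n/n^{17}),$$
and Theorem 6 gives the lower bound on $\mathrm{aux}(\mathcal P_n)$.

Now suppose that a fixed finite system of schemes has a background for $\mathcal P_n$ with $t$ auxiliary variables. We take all triplets over $S\cup T$ as atoms. The instances of the schemes, together with the background triplets as rules without premises, give a program with $2^{O(n+t)}$ rules which defines $\mathcal P_n$. Hence $t=\Omega(2^n/n^{17})$. □

We note that the last argument does not require the schemes to be probabilistically sound. Only their conclusions over $S$ have to be correct.

## 6. Conclusions and further research

We have shown that the semi-graphoid axioms, supplemented with a fixed background, derive exactly the consequences that are valid in any chosen family of models. Up to constant factors and an additive term linear in $n$, the number of auxiliary variables needed is the logarithm of the size of a smallest Horn program for the family. This number is polynomial for graphoids, for directed graphical models and for regular Gaussian models. For discrete distributions it is $2^{n\pm O(\log n)}$, and no other finite system of rule schemes does substantially better.

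Our bounds are asymptotic, and the large fixed size of the core means that they say nothing about small numbers of variables. We have not tried to optimise the exponent 17. The counterexamples in Lemma 11 have zero probabilities and very large value sets. It would therefore be interesting to determine the number of auxiliary variables needed for strictly positive distributions and for binary variables.
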